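# Stable Recovery of Causal Effects in the Presence of Selection Bias: A Complete Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects must often be inferred from a sample that is both confounded and preferentially selected, sometimes with unbiased data on a subset of the variables. Correa, Tian, and Bareinboim (2019) stated that the algorithm RC is complete for biased data alone, and left completeness with external data open. We first give a counterexample to the completeness of RC. We then call an effect *stably recoverable* if it depends continuously on the two input distributions. Our main result is a polynomial-time algorithm that is sound and complete for stable recoverability, in every semi-Markovian diagram and for every set of externally measured variables. When it succeeds, the effect has a formula and confidence intervals that are valid at every sample size and shrink to a point. When it fails, no method has such intervals. For exact recoverability with external data, a variant of the algorithm is always sound, and it is complete on a class of confounded diagrams that contains our counterexample.

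## Introduction

A study of a treatment is meant to predict what would happen if the treatment were applied to a population. Two features of the data commonly stand in the way. Unrecorded factors may influence both treatment and outcome, which produces *confounding bias*. The units on record may also be unrepresentative, which produces *selection bias*. Causal diagrams describe both (Pearl 2000).

For confounding alone, there are complete algorithms that decide whether the effect $P_{\mathbf x}(\mathbf y)$ is determined by the observational distribution $P(\mathbf v)$ (Tian and Pearl 2002a; Shpitser and Pearl 2006; Huang and Valtorta 2006). Under selection one sees $P(\mathbf v\mid S{=}1)$ instead, where $S$ indicates inclusion in the sample. A census may add an unbiased marginal $P(\mathbf t)$ (Bareinboim, Tian, and Pearl 2014).

For biased data, Bareinboim and Tian (2015) proposed the algorithm RC. The Generalized Adjustment Criterion, GAC, characterizes when adjustment with external data is valid (Correa, Tian, and Bareinboim 2018). Our starting point is Correa, Tian, and Bareinboim (2019), henceforth CTB. Their Theorem 2 asserts that RC is complete. They also give a sound algorithm IDSB for external data, and leave its completeness open.

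The closest later work is by Abouei et al. (2024). They reduce recovery without external data to identification in the selected subpopulation, and prove a sufficient condition based on *s-hedges*. Without external data, our test is essentially their condition. Chen and Mooij (2026) prove completeness for effects within the selected subpopulation when only an ancestral graph is known. Correa and Bareinboim (2019) treat the related transportability problem. Qiu et al. (2026) obtain identification by restricting the class of distributions.

Recoverability says that *equal* input distributions imply equal effects. A finite sample reveals the inputs only approximately, so error bounds require that *close* inputs imply close effects. This distinction is classical (Bahadur and Savage 1956; Donoho 1988) and has been stressed in causal inference (Robins et al. 2003; Maclaren and Nicholson 2019; Bellot 2026). We show that, under selection, the second property has a complete graphical characterization. Our contributions are the following.

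- We show that RC is not complete and that IDSB does not subsume GAC. Theorems 2 and 5 of CTB therefore fail as stated (Theorem 1).
- We give an algorithm that is complete for stable recoverability, with no restriction on the diagram or on the externally measured set (Theorem 2). It recovers strictly more than RC and GAC (Theorem 3).
- Under the exact definition of CTB, a variant is sound in all diagrams and complete under a graphical condition (Theorem 4). We do not characterize exact recoverability outside that condition.

The longer proofs are in the appendices.

## Structural Models, Recoverability, and Stability

A causal diagram $\mathcal G$ is an acyclic graph over $\mathbf V\cup\{S\}$ with directed and bidirected edges, in which $S$ has no children. We also denote vertices by $h,i,j,p$. The subgraph induced by $\mathbf W$ is $\mathcal G_{\mathbf W}$, and its *c-components* are its connected components under bidirected edges. Every vertex is its own ancestor.

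In a *model*, each variable is a function of its parents and of independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. Each variable in $\mathbf V$ has a finite or countable domain, labelled by natural numbers. The domains are part of the model and are not fixed by the diagram. A model is *finite* if these domains are finite. As in CTB, models are *positive* unless stated otherwise: $P(\mathbf v\mid S{=}1)>0$ on the product of the domains.

For $\mathbf W\subseteq\mathbf V\cup\{S\}$, the *c-factor* $Q[\mathbf W]$ is the probability of $\mathbf w$ when all other variables are set by intervention. The variable $S$ is always evaluated at $1$. We use three standard facts (Tian and Pearl 2002b).

- **(Q1)** $Q[\mathbf W]$ is positive and depends only on $\mathbf W$ and its parents.
- **(Q2)** If $i\in\mathbf W\setminus\{S\}$ has no child in $\mathbf W$, then $\sum_{v_i}Q[\mathbf W]=Q[\mathbf W\setminus i]$.
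- **(Q3)** If no bidirected edge joins the disjoint sets $\mathbf W_1,\mathbf W_2$, then $Q[\mathbf W_1\cup\mathbf W_2]=Q[\mathbf W_1]Q[\mathbf W_2]$.

Fix disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$ and a possibly empty set $\mathbf T\subseteq\mathbf V$ of externally measured variables. For models $M,M'$ with distributions $P,P'$, let
$$d(M,M')=\mathrm{TV}\big(P(\mathbf v\mid S{=}1),P'(\mathbf v\mid S{=}1)\big)+\mathrm{TV}\big(P(\mathbf t),P'(\mathbf t)\big),$$
where TV is total variation distance.

**Definition 1** (Recoverability; CTB, Def. 4). *The effect is (exactly) recoverable if $d(M,M')=0$ implies $P_{\mathbf x}(\mathbf y)=P'_{\mathbf x}(\mathbf y)$ for all $\mathbf x,\mathbf y$.*

**Definition 2** (Stable Recoverability). *The effect is stably recoverable if, for every $M$ and all $\mathbf x,\mathbf y$ in its domains, $P'_{\mathbf x}(\mathbf y)\to P_{\mathbf x}(\mathbf y)$ as $d(M,M')\to0$.*

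When $d(M,M')$ is small, the domains of $M'$ contain $\mathbf x$ and $\mathbf y$, so the limit makes sense. Stable recoverability implies exact recoverability.

**Definition 3** (Honest Intervals). *Let $I_n(\mathbf x,\mathbf y)$ be an interval computed from $n$ independent draws from each input distribution. It is honest at level $1-\alpha$ if, for every $n$ and every model whose domains contain $\mathbf x,\mathbf y$, it covers $P_{\mathbf x}(\mathbf y)$ with probability at least $1-\alpha$.*

## Recoverability from Biased Data

Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $\mathcal G_{\mathbf V\setminus\mathbf X}$. RC tries to recover $Q[\mathbf C]$ for each c-component $\mathbf C$ of $\mathcal G_{\mathbf D}$. It repeatedly discards non-ancestors of $\mathbf C\cup\{S\}$, and c-components that contain no ancestor of $S$. It can succeed only when $\mathbf C$ falls inside such a c-component.

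**Theorem 1.** *In the diagram*
$$W\to X\to Y,\qquad Y\leftrightarrow W\leftrightarrow Z_1\to S,\qquad X\leftrightarrow Z_2\to S,\tag{1}$$
*the effect is recoverable without external data as*
$$P_x(y)=\sum_{w,\mathbf z}P(y\mid x,w,\mathbf z,S{=}1)\,P(w,\mathbf z\mid S{=}1).\tag{2}$$
*Both* RC *and* IDSB *fail on it.*

*Proof.* We have $P(\mathbf v,S{=}1)=Q[W,Y,Z_1]\,Q[X,Z_2]\,Q[S]$. By (Q2), the summand in (2) equals
$$\frac{Q[W,Y,Z_1]}{Q[W,Z_1]}\cdot\frac{Q[W,Z_1]\,Q[Z_2]\,Q[S]}{P(S{=}1)}.$$
Summing over $w$ gives $Q[Y]\,Q[Z_1]Q[Z_2]Q[S]/P(S{=}1)$. Summing over $\mathbf z$ leaves $Q[Y]=P_x(y)$.

Every vertex is an ancestor of $Y$ or $S$, and every c-component contains an ancestor of $S$. So RC fails at once.

In IDSB, no variable is d-separated from $S$, so the unbiased set stays empty and the subroutine RCE is called. Each recursive call of RCE is on an ancestral subgraph containing $S$. In such a subgraph every c-component contains $Z_1$, $Z_2$ or $S$. Hence line 2 of RCE never recovers a factor, and all calls fail. ∎

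Formula (2) is an adjustment admitted by GAC. The gap in the proof of CTB's Theorem 2 is that the path $S\leftarrow Z_1\leftrightarrow W\to X\to Y$ is assumed to survive in the proper backdoor graph, which deletes its last edge.

## Recoverability with External Data

**Definition 4** (Links, Blocks, and Core). *A link is a bidirected edge, or a directed edge whose tail is outside $\mathbf T$. The blocks of $\mathbf W$ are the connected components of $\mathcal G_{\mathbf W}$ under links, ignoring direction. The core $\mathbf H$ is the block of $An(S)$ that contains $S$.*

Blocks correspond to the c-components of the latent projections used by CTB, with the unmeasured vertices retained.

A *kernel* is a positive function that, in every model, is a probability distribution in some of its arguments for each value of the others. A quantity is *derivable* if it can be obtained from the two inputs by products, quotients, and marginalizations of kernels. Sums of unnormalized functions are not allowed.

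**Lemma 1.** *Fix $M$ and let $\delta=d(M,M')\to0$. At each point of the domain of $M$, the value of a derivable quantity in $M'$ converges to its value in $M$. If $M$ is finite, the error is $O(\delta)$.*

*Proof.* The claim holds for the inputs and is preserved by products and quotients of positive numbers. Suppose it holds for a kernel $k(a\mid c)$, with value $k'$ in $M'$. Since both are normalized,
$$\mathrm{TV}\big(k(\cdot\mid c),k'(\cdot\mid c)\big)=\sum_a\big(k(a\mid c)-k'(a\mid c)\big)_+,$$
where $a$ ranges over the domain of $M$ only. This tends to $0$ by dominated convergence, and it is $O(\delta)$ if $M$ is finite. It bounds the error of every marginal. ∎

For $\mathbf W\subseteq\mathbf V$, define the kernel $R[\mathbf W]=\sum_{\mathbf W\setminus\mathbf T}Q[\mathbf W]$. Thus $R[\mathbf V]=P(\mathbf t)$. The next lemma is a form of Lemma 2 of Tian and Pearl (2002b).

**Lemma 2.** *If $\mathbf B\subseteq\mathbf W$ is ancestral in $\mathcal G_{\mathbf W}$, or is a union of blocks of $\mathbf W$, then $R[\mathbf B]$ is derivable from $R[\mathbf W]$.*

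*Proof.* In the ancestral case, $R[\mathbf B]$ is a marginal of $R[\mathbf W]$ by (Q2). In the other case, order $\mathbf W$ topologically and let $\mathbf W_i$ consist of the first $i$ vertices. No link joins $\mathbf B$ to $\mathbf W\setminus\mathbf B$, so (Q1) and (Q3) give $R[\mathbf W_i]=R[\mathbf W_i\cap\mathbf B]\,R[\mathbf W_i\setminus\mathbf B]$. Hence $R[\mathbf B]=\prod_{i\in\mathbf B}R[\mathbf W_i]/R[\mathbf W_{i-1}]$, and each $\mathbf W_i$ is ancestral. ∎

Call $i\in\mathbf W\setminus\{S\}$ *removable from* $\mathbf W$ if it has no child in its own c-component $\Delta$ of $\mathcal G_{\mathbf W}$. In that case
$$\kappa(i,\mathbf W)=\frac{Q[\mathbf W]}{Q[\mathbf W\setminus i]}=\frac{Q[\Delta]}{Q[\Delta\setminus i]}$$
is a kernel in $v_i$. A removable vertex stays removable when other vertices are deleted.

Call $\mathbf W\supseteq\mathbf H$ *solved* if $\mathbf W\setminus\mathbf H$ can be deleted one vertex at a time, each vertex being removable at its turn and having a derivable kernel $\kappa$.

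**Lemma 3.** *The set $\mathbf V\cup\{S\}$ is solved.*

*Proof.* Let $\mathbf A=An(S)$ and $\mathbf B=\mathbf A\setminus\mathbf H$. First delete $\mathbf V\setminus\mathbf A$ in reverse topological order. By (Q2), each kernel is a ratio of two marginals of $P(\mathbf v\mid S{=}1)$. The last marginal is $p_{\mathbf A}=Q[\mathbf A]/P(S{=}1)$.

No link joins $\mathbf B$ to $\mathbf H$. So $Q[\mathbf A]=Q[\mathbf B]Q[\mathbf H]$, and $Q[\mathbf H]$ does not depend on $\mathbf B\setminus\mathbf T$. Therefore
$$Q[\mathbf B]=R[\mathbf B]\;\frac{p_{\mathbf A}}{\sum_{\mathbf B\setminus\mathbf T}p_{\mathbf A}}.\tag{3}$$
The set $\mathbf B$ is a union of blocks of the ancestral set $\mathbf A\setminus\{S\}$, so $R[\mathbf B]$ is derivable by Lemma 2. Now delete $\mathbf B$ in reverse topological order. Each vertex is removable at its turn, and its kernel is a ratio of marginals of $Q[\mathbf B]$. ∎

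The order of deletion can be changed, much as for the fixing operation of Richardson et al. (2023).

**Lemma 4.** *If $\mathbf W$ is solved and $i\in\mathbf W\setminus\mathbf H$ is removable from $\mathbf W$, then $\kappa(i,\mathbf W)$ is derivable and $\mathbf W\setminus i$ is solved.*

*Proof.* We move $i$ to the front of the deletion order by adjacent swaps. Suppose $j$ is deleted from $\mathbf W'$ immediately before $i$. Both are removable from $\mathbf W'$. If they lie in different c-components of $\mathcal G_{\mathbf W'}$, swapping them changes neither kernel.

If they lie in the same c-component $\Delta$, then
$$k=\kappa(j,\mathbf W')\,\kappa(i,\mathbf W'\setminus j)=Q[\Delta]\big/Q[\Delta\setminus\{i,j\}]$$
is a derivable kernel in $(v_i,v_j)$. By (Q2), $\kappa(j,\mathbf W'\setminus i)=\sum_{v_i}k$ and $\kappa(i,\mathbf W')=k/\sum_{v_i}k$. Both are derivable. ∎

## A Complete Procedure for Stable Recovery

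An unmeasured vertex of $\mathbf D$ lies in the same block of $\mathbf D$ as its children in $\mathbf D$. Hence the distribution of $\mathbf D\cap(\mathbf T\cup\mathbf Y)$ under $do(\mathbf x)$ factorizes over the blocks $\mathbf E$ of $\mathbf D$, and
$$P_{\mathbf x}(\mathbf y)=\sum_{(\mathbf D\cap\mathbf T)\setminus\mathbf Y}\ \prod_{\mathbf E}q_{\mathbf E},\qquad q_{\mathbf E}=\sum_{\mathbf E\setminus(\mathbf T\cup\mathbf Y)}Q[\mathbf E].\tag{4}$$
The algorithm has two ways to obtain each $q_{\mathbf E}$.

---

**Algorithm 1.** RECOVER$(\mathbf H)$

1. For each block $\mathbf E$ of $\mathbf D$:
   - if MARGIN$(\mathbf E)$ succeeds, set $q_{\mathbf E}=R[\mathbf E]$;
   - otherwise, if FACTOR$(\mathbf C)$ succeeds for every c-component $\mathbf C$ of $\mathcal G_{\mathbf E}$, compute $q_{\mathbf E}$ from $Q[\mathbf E]=\prod_{\mathbf C}Q[\mathbf C]$;
   - otherwise, FAIL.
2. Return (4).

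**function** MARGIN$(\mathbf E)$

1. If $\mathbf E\cap\mathbf Y\not\subseteq\mathbf T$, FAIL.
2. Start with $\mathbf E'=\mathbf V$. Replace $\mathbf E'$ by the ancestors of $\mathbf E$ in $\mathcal G_{\mathbf E'}$, and then by its block containing $\mathbf E$. Repeat until nothing changes.
3. If $\mathbf E'\ne\mathbf E$, FAIL. Otherwise return $R[\mathbf E]$.

**function** FACTOR$(\mathbf C)$

1. If $\mathbf C\cap\mathbf H\neq\emptyset$, FAIL.
2. Start with $\mathbf W=\mathbf V\cup\{S\}$. While some vertex outside $\mathbf C\cup\mathbf H$ is removable from $\mathbf W$, delete it.
3. Let $\mathbf F$ be the c-component of $\mathcal G_{\mathbf W}$ containing $\mathbf C$. If $\mathbf F\ne\mathbf C$, FAIL. Otherwise return $Q[\mathbf C]$.

---

Every returned quantity is derivable. For MARGIN this is Lemma 2. In FACTOR, the set $\mathbf W$ stays solved by Lemmas 3 and 4. If $\mathbf F=\mathbf C$, the vertices of $\mathbf C$ can be deleted next, in reverse topological order. Their kernels are derivable by Lemma 4, and their product is $Q[\mathbf C]$. Finally, both sums in (4) marginalize kernels.

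The algorithm runs in time polynomial in the size of $\mathcal G$. The lemmas express its output through polynomially many products, quotients and sums.

In diagram (1), the core is $\{Z_1,Z_2,S\}$ and $\mathbf D=\{Y\}$. FACTOR$(\{Y\})$ deletes $X$ and $W$. This leaves $\{Y\}$ as a c-component, so the algorithm succeeds.

Our main result shows that nothing else can be recovered stably.

**Theorem 2.** *For every $\mathcal G,\mathbf T,\mathbf X,\mathbf Y$ and every $\alpha\in(0,\frac12)$, the following are equivalent.*

*(a)* RECOVER$(\mathbf H)$ *succeeds.*

*(b) The effect is stably recoverable.*

*(c) Every finite model $M$ has a constant $c_M$ such that $|P'_{\mathbf x}(\mathbf y)-P_{\mathbf x}(\mathbf y)|\le c_M\,d(M,M')$ for all $M'$ and all $\mathbf x,\mathbf y$ in the domains of both.*

*(d) There are honest intervals of level $1-\alpha$ whose length tends to $0$ in probability under every model, and is $O_P(n^{-1/2})$ under every finite model.*

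*If the algorithm fails, there are a finite model $M$, values $\mathbf x,\mathbf y$ and $\gamma>0$ with the following property. For every $n$, every honest interval has length at least $\gamma$ with probability at least $1-2\alpha$ under $M$. This holds even if honesty is required only over finite models.*

The lower bound compares $M$ with models that have additional, rarely sampled categories. It does not cover an analyst who knows a finite list of all categories in advance. It does persist when every variable has the fixed domain $\mathbb N$. When $\mathbf T=\emptyset$, it yields two models with *identical* biased distributions, provided some categories may be absent from the sample altogether. Both remarks are proved at the end of Appendix A.

**Theorem 3.** RECOVER$(\mathbf H)$ *succeeds whenever* RC *succeeds or* GAC *is satisfied. Both inclusions are strict.*

## Exact Recoverability

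Exact and stable recoverability differ. Consider
$$X\to Y\to Z\to S,\qquad X\to S,\qquad \mathbf T=\{Y,Z\}.\tag{5}$$
As a function of $y$, the ratio $P(x,y,z\mid S{=}1)/P(z\mid y)$ is proportional to $P_x(y)$. So the effect is exactly recoverable, and IDSB recovers it. However, $\mathbf H=\{X,Y,S\}$ and both tests fail for the block $\{Y\}$. By Theorem 2, this effect has no shrinking honest intervals. Informally, a rare treatment may produce an outcome that is almost never sampled and that is also too rare to appear in the external data.

To capture such cases, iterate the construction of the core. Start with $\mathbf W=\mathbf V\cup\{S\}$. Replace $\mathbf W$ by the ancestors of $S$ in $\mathcal G_{\mathbf W}$, and then by its block containing $S$. Repeat until nothing changes, and call the result the *inner core* $\mathbf H^*$. A vertex is *terminal* if it is removable from $\mathbf H^*$.

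**Theorem 4.** *Run the algorithm with $\mathbf H^*$ in place of $\mathbf H$.*

*(i) In every diagram, success implies that the effect is exactly recoverable.*

*(ii) If no c-component of $\mathcal G$ contains two terminal vertices, then failure implies that the effect is not exactly recoverable.*

The condition in (ii) holds, for every $\mathbf T$, whenever the proper ancestors of $S$ lie in distinct c-components, however the other variables are confounded. In particular it holds in (1) and (5). The counterexamples for (ii) may use countably infinite domains.

## Conclusions

We showed that RC is incomplete (Theorem 1). We gave a polynomial-time algorithm that decides, in every semi-Markovian diagram, whether an effect can be recovered stably from biased and external data. Equivalently, it decides whether the effect has honest confidence intervals that shrink (Theorem 2). The algorithm extends RC and GAC (Theorem 3), and a variant decides exact recoverability when each c-component has at most one terminal vertex (Theorem 4).

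## Appendix A. Proof of Theorem 2

The converse direction uses Lemma 7, which is proved after the main argument.

*Proof of Theorem 2.* Assume (a). The effect is derivable, so Lemma 1 gives (b). It also gives (c) for small $d(M,M')$, and hence for all $M'$, since effects lie in $[0,1]$.

For (d), let $p_1,p_2$ be the input distributions and $\hat p_1,\hat p_2$ their empirical versions. Then $\mathbb E\|\hat p_k-p_k\|_2^2\le1/n$. Consider all models $M'$ whose domains contain $\mathbf x,\mathbf y$ and whose inputs satisfy $\|\hat p_k-p'_k\|_2\le\sqrt{2/(\alpha n)}$ for $k=1,2$. Let $I_n$ be the smallest closed interval containing their values $P'_{\mathbf x}(\mathbf y)$, or $\{0\}$ if there is no such model. It is honest by Markov's inequality.

Under $M$, all these models satisfy $\|p_k-p'_k\|_\infty\le r_n$ for a common $r_n=O_P(n^{-1/2})$. Hence
$$d(M,M')\le\sum_{k=1,2}\sum_a\min\{p_k(a),r_n\}.$$
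This tends to $0$ in probability, and it is $O_P(n^{-1/2})$ if $M$ is finite. Now (b) and (c) give (d).

Conversely, suppose the algorithm fails. Lemma 7 gives finite models $M,M_1,M_2,\dots$ with $d(M,M_k)\to0$, such that each $M_k$ differs from $M$ by at least $\gamma$ in the effect at a fixed $\mathbf x,\mathbf y$. This contradicts (b) and (c).

Fix $n$. The distributions of the samples under $M$ and $M_k$ are within $n\,d(M,M_k)$ in total variation. So, under $M$, an honest interval covers both effects with probability at least $1-2\alpha-n\,d(M,M_k)$. Letting $k\to\infty$ proves the last assertion, which contradicts (d). ∎

The construction has three steps. Lemma 5 gives a change in the effect that is invisible to the external data. Lemma 6 makes it invisible also among the units that pass certain tests. Lemma 7 makes $S$ select exactly those units. The first two steps adapt the parity constructions of Shpitser and Pearl (2006).

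Variables are built as tuples of coordinates. A *sign* takes values $\pm1$.

**Lemma 5** (Switches). *Suppose* MARGIN$(\mathbf E)$ *fails, and let $\mathbf C$ be a c-component of $\mathcal G_{\mathbf E}$. There are finite models $N_\theta$ for $\mathcal G_{\mathbf V}$, indexed by $\theta\in\{0,1\}^{\mathbf C}$, with common domains and $P(\mathbf v)>0$. The switch $\theta_i$ enters only the mechanism of $i$, and:*

*(i) $P(\mathbf t)$ is the same for all $\theta$;*

*(ii) for $\theta\ne\mathbf 1$, the distributions $P(\mathbf v)$ and $P_{\mathbf x}(\mathbf y)$ are those of $N_{\mathbf 0}$;*

*(iii) $N_{\mathbf 1}$ and $N_{\mathbf 0}$ differ in some $P_{\mathbf x}(\mathbf y)$.*

*Proof.* Let $\mathbf K=\mathbf E\cap(\mathbf T\cup\mathbf Y)$. Every vertex of $\mathbf E\setminus\mathbf K$ has a child in $\mathbf D$. That edge is a link, so the child is in $\mathbf E$. In particular $\mathbf K\neq\emptyset$.

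If MARGIN fails at line 1, put $\mathcal B=\{\mathbf E\}$; then $\mathbf K\not\subseteq\mathbf T$. Otherwise put $\mathcal B=\{\mathbf E,\mathbf E'\}$. Here $\mathbf E'\supsetneq\mathbf E$ is connected by links, and each vertex of $\mathbf E'\setminus\mathbf E$ has a child in $\mathbf E'$. Since $\mathbf E$ is a block of $\mathbf D$, we have $\mathbf E'\not\subseteq\mathbf D$.

For each $\mathbf B\in\mathcal B$, make the following choices.

- For each $p\in\mathbf B\setminus\mathbf K$, choose a child $ch_{\mathbf B}(p)\in\mathbf B$.
- Choose a spanning tree $\tau_{\mathbf B}$ of links on $\mathbf B$ that contains a bidirected spanning tree of $\mathbf C$.
- Give each edge $e\in\tau_{\mathbf B}$ an independent fair sign $u_{\mathbf B,e}$. It is exogenous if $e$ is bidirected. Otherwise it is a coordinate of the tail of $e$, which is outside $\mathbf T$.

Give each $i\in\mathbf V$ a sign $z_i$. For $i\in\mathbf B$, put
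$$\sigma_{\mathbf B,i}=z_i\prod_{p:\,ch_{\mathbf B}(p)=i}z_p\prod_{e\in\tau_{\mathbf B},\,e\ni i}u_{\mathbf B,e}.$$
Then $\prod_{i\in\mathbf B}\sigma_{\mathbf B,i}=z_{\mathbf K}$, where $z_{\mathbf K}=\prod_{i\in\mathbf K}z_i$. Draw $z_i$ with conditional probability
$$\tfrac12\Big(1+\theta_i\sum_{\mathbf B\ni i}c_{\mathbf B,i}\,\sigma_{\mathbf B,i}\Big),\tag{6}$$
where $\theta_i=1$ outside $\mathbf C$ and $0<|c_{\mathbf B,i}|\le\frac14$. Write $c_{\mathbf B}=\prod_{i\in\mathbf B}c_{\mathbf B,i}$. If $\mathbf E'\in\mathcal B$, choose the constants so that $c_{\mathbf E'}=-c_{\mathbf E}$.

Finally, for each $i\in\mathbf K\setminus\mathbf Y$, choose a directed path in $\mathcal G_{\mathbf D}$ from $i$ to $\mathbf Y$. Pass $z_i$ along it in new coordinates, each of which copies the previous one with independent error probability $\frac14$. Since $\mathbf K\setminus\mathbf Y\subseteq\mathbf T$, these copies are produced from the signs $(z_i)_{i\in\mathbf T}$ by a channel that does not depend on $\theta$.

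Expand the product of the factors (6). A term is specified by disjoint sets $\mathbf J_{\mathbf B}\subseteq\mathbf B$, consisting of the vertices that contribute their summand for $\mathbf B$. Averaging over $u_{\mathbf B,e}$ cancels the term unless $\mathbf J_{\mathbf B}$ contains both ends of $e$ or neither.

For (ii), average over the exogenous signs on the tree edges inside $\mathbf C$. In a surviving term, each $\mathbf J_{\mathbf B}$ contains $\mathbf C$ or is disjoint from it. So $\theta$ enters only through $\bar\theta=\prod_{i\in\mathbf C}\theta_i$. The same holds under $do(\mathbf x)$, because $\mathbf C\cap\mathbf X=\emptyset$.

For (i), average over all the $u$'s. Now each $\mathbf J_{\mathbf B}$ is $\emptyset$ or $\mathbf B$, and at most one is nonempty. The distribution of the $z$'s is
$$2^{-|\mathbf V|}\Big(1+\bar\theta\,z_{\mathbf K}\sum_{\mathbf B\in\mathcal B}c_{\mathbf B}\Big).$$
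Either the sum vanishes or $\mathbf K\not\subseteq\mathbf T$. In both cases $(z_i)_{i\in\mathbf T}$ is uniform. The only other coordinates of $\mathbf T$ are copies, so (i) follows.

For (iii), set $\mathbf X$ by intervention to a uniformly random value. All the $u$'s remain independent and fair, and only the factors (6) with $i\in\mathbf D$ affect $\mathbf D$. The term with $\mathbf J_{\mathbf E'}=\mathbf E'$ is now absent, since $\mathbf E'\not\subseteq\mathbf D$. Thus $z_{\mathbf K}$ has mean $\bar\theta c_{\mathbf E}$. Replace each $z_i$ with $i\in\mathbf K\setminus\mathbf Y$ by its last copy. This gives a function of $\mathbf Y$ with mean $2^{-\ell}\bar\theta c_{\mathbf E}$, where $\ell$ is the total length of the paths. That mean differs between $N_{\mathbf 1}$ and $N_{\mathbf 0}$. ∎

A *test* at $h$ is an event determined by the parents of $h$ and the exogenous variables available to $h$. The next lemma holds equally with $\mathbf H^*$ in place of $\mathbf H$.

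**Lemma 6** (Tests). *Suppose* RECOVER$(\mathbf H)$ *fails. Then there are a finite model $M$ in which $S$ is independent of $\mathbf V$, a model $M^\circ$ for $\mathbf V$ with the same domains, and tests at vertices of $\mathbf H$ with the following properties. The event $\mathcal E$ that all tests pass has positive probability in $M^\circ$, and*
$$P^\circ(\mathbf v\mid\mathcal E)=P(\mathbf v),\qquad P^\circ(\mathbf t)=P(\mathbf t),\qquad P^\circ_{\mathbf x}(\mathbf y)\ne P_{\mathbf x}(\mathbf y)\ \text{ for some }\mathbf x,\mathbf y.$$

*Proof.* Some block $\mathbf E$ fails MARGIN and contains a c-component $\mathbf C$ that fails FACTOR. Take $N_\theta$ from Lemma 5. In $M^\circ$ the switches are random. They are generated from fresh exogenous variables and new observed signs $w$, in such a way that:

1. $w$ is uniform, both unconditionally and given $\mathcal E$;
2. $\theta\ne\mathbf 1$ on $\mathcal E$;
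3. under every $do(\mathbf x)$, the event $\theta=\mathbf 1$ has probability $2^{-|\mathbf C|}$.

Let $M$ be $N_{\mathbf 0}$, with $w$ and $S$ drawn as independent fair coins. Given the fresh exogenous variables, the other coordinates of $M^\circ$ follow $N_\theta$. Properties 1 and 2, with Lemma 5(i) and (ii), give the two equalities. By property 3, the effect on the coordinates from Lemma 5 is a mixture of the effects in $N_{\mathbf 1}$ and $N_{\mathbf 0}$, with weight $2^{-|\mathbf C|}$ on the first. Lemma 5(iii) gives the inequality. It remains to generate the switches.

*Case 1: there is $h\in\mathbf C\cap\mathbf H$.* Let the switches be independent fair coins, and let the only test be $\theta_h=0$. No signs $w$ are needed.

*Case 2: $\mathbf C\cap\mathbf H=\emptyset$ and $\mathbf F\supsetneq\mathbf C$.* Let $\mathbf O$ be the set of vertices of $\mathbf F\setminus\mathbf C$ with no child in $\mathbf F$. Since line 2 of FACTOR has stopped, $\mathbf O\subseteq\mathbf H$.

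Put independent fair exogenous signs $r_e$ on a bidirected spanning tree of $\mathbf F$. Give each $p\in\mathbf F\setminus(\mathbf C\cup\mathbf O)$ a sign $w_p$, and choose a child $ch(p)\in\mathbf F$. For $i\in\mathbf F$, define
$$\rho_i=\prod_{e\ni i}r_e,\qquad \mu_i=\rho_i\prod_{p:\,ch(p)=i}w_p.$$
The mechanism of $w_p$ is $w_p=\mu_p$. The test at $h\in\mathbf O$ is $\mu_h=1$. Fix $i_0\in\mathbf C$. Set $\theta_{i_0}=1$ exactly when $\mu_{i_0}=-1$. For the other $i\in\mathbf C$, set $\theta_i=1$ exactly when $\mu_i=1$.

Multiplying all the $\mu_i$ gives $\prod_pw_p$. Therefore
$$\prod_{i\in\mathbf C}\mu_i=\prod_{h\in\mathbf O}\mu_h.\tag{7}$$
On $\mathcal E$ the right side is $1$, which proves property 2.

For any proper subset $\mathbf J\subsetneq\mathbf F$, the signs $(\rho_i)_{i\in\mathbf J}$ are independent and fair. Indeed, the product over a nonempty subset of $\mathbf J$ contains the sign of a tree edge leaving that subset, so it has mean zero. Suppose also that every $w_p$ read by a vertex of $\mathbf J$ either has $p\in\mathbf J$ or is fixed by intervention. Then $(\rho_i)_{i\in\mathbf J}\mapsto(\mu_i)_{i\in\mathbf J}$ is a triangular bijection, so these $\mu_i$ are independent and fair as well.

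Taking $\mathbf J=\mathbf F\setminus i_0$ proves property 1 and shows that $\mathcal E$ has positive probability. For property 3, take $\mathbf J=\mathbf F\cap\mathbf D$ under $do(\mathbf x)$. This is a proper subset of $\mathbf F$, because $\mathbf C$ is a c-component of $\mathcal G_{\mathbf D}$. All its parents lie in $\mathbf D\cup\mathbf X$, so the preceding argument applies. ∎

**Lemma 7** (Selection). *If* RECOVER$(\mathbf H)$ *fails, there are finite models $M,M_1,M_2,\dots$, values $\mathbf x,\mathbf y$ and $\gamma>0$ such that $d(M,M_k)\to0$ and $|P^{M_k}_{\mathbf x}(\mathbf y)-P^M_{\mathbf x}(\mathbf y)|\ge\gamma$ for all $k$.*

*Proof.* Take $M$, $M^\circ$ and $\mathbf x$ from Lemma 6. A vertex without a test always passes. For $\eta\in(0,1)$, we extend $M^\circ$ to a model $M_\eta$, not yet positive, by adding coordinates that the original ones ignore.

Choose a spanning tree of links on $\mathbf H$. Give each tree edge an independent *mode* bit, equal to $1$ with probability $\eta$. It is exogenous for a bidirected edge, and a coordinate of the tail for a directed edge. Both ends of the edge can read it, and it is never a coordinate of $\mathbf T$. Then add the following rules.

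- A vertex $h\in\mathbf H\setminus\{S\}$ raises an *alarm* if its incident modes are not all equal, or if they all equal $1$ and its test fails.
- Each vertex of $An(S)\setminus\{S\}$ has a *flag* coordinate. It equals $1$ exactly when the vertex raises an alarm or one of its parents has flag $1$.
- $S=1$ exactly when no parent of $S$ has flag $1$, all modes incident to $S$ equal $1$, and the test at $S$ passes.

Every alarm reaches a parent of $S$ through the flags. So $S=1$ implies that there are no alarms. As the tree is connected, all modes then equal $1$, and therefore all tests pass. The converse is immediate. Thus
$$\{S=1\}=\{\text{all modes equal }1\}\cap\mathcal E,$$
and all flags are $0$ on this event.

Identify each original value of a variable with its extension by modes $1$ and flag $0$. The other extended values are new categories. The modes are independent of $M^\circ$, so the biased distribution of $M_\eta$ is exactly that of $M$.

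With probability at least $1-|\mathbf H|\eta$, all modes are $0$, and then all flags are $0$. Vertices of $\mathbf T$ carry no modes. Hence the external distributions of $M_\eta$ and $M$ are within $|\mathbf H|\eta$.

Under $do(\mathbf x)$, the original coordinates of $\mathbf Y$ have the same distribution in $M_\eta$ as in $M^\circ$. So the distributions of $\mathbf Y$ under $do(\mathbf x)$ in $M_\eta$ and $M$ are at distance at least some $\gamma_0>0$, independent of $\eta$. This distance equals $\sum_{\mathbf y}\big(P^M_{\mathbf x}(\mathbf y)-P^{M_\eta}_{\mathbf x}(\mathbf y)\big)_+$, a sum over the finite domain of $\mathbf Y$ in $M$. Along a sequence $\eta_k\to0$, one fixed $\mathbf y$ therefore contributes at least a fixed amount $2\gamma>0$.

To obtain positivity, let each mechanism of $M_{\eta_k}$, including that of $S$, independently output a uniform value with a small probability. Since $P(S{=}1)>0$, the inputs and the effect change continuously with this probability. Choose it so that the inputs move by at most $\eta_k$ and the effect by at most $\gamma$. This defines $M_k$. ∎

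*The remarks after Theorem 2.* If $\mathbf T=\emptyset$, then $M_\eta$ already has exactly the data of $M$.

For fixed infinite domains, append an independent geometric coordinate to every variable of $M$ and $M_k$. Relabel each domain of $M_k$ by a bijection onto the corresponding domain of $M$. Choose these bijections to fix finite sets that increase, with $k$, to the whole domain of $M$. The inputs still converge, and the gap in the effect changes only by a constant factor.

## Appendix B. Proof of Theorem 3

*Proof.* When GAC holds, the effect equals
$$\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf z'\mid\mathbf z',S{=}1)\,P(\mathbf z')$$
for some covariates $\mathbf Z$ and some $\mathbf Z'\subseteq\mathbf Z\cap\mathbf T$. This expression is derivable. By Lemmas 1 and 7, the algorithm succeeds.

For RC we may take $\mathbf T=\emptyset$, since adding external data preserves stable recoverability. Then $\mathbf H=An(S)$. Suppose the algorithm fails, with $\mathbf C$ and $\mathbf F$ as in Lemma 6. In Case 1, put $\mathbf F=\mathbf C$.

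If $\mathbf F\cap\mathbf H=\emptyset$, Lemma 6 uses no tests. The effect is then not identifiable even from $P(\mathbf v)$, so RC fails by its soundness.

Otherwise, every vertex of $\mathbf F\cup\mathbf H$ has a directed path to $\mathbf C\cup\{S\}$ inside $\mathbf F\cup\mathbf H$. It also lies in a c-component of $\mathcal G_{\mathbf F\cup\mathbf H}$ that meets $\mathbf H$. By induction, RC never discards such a vertex. So the c-component containing $\mathbf C$ always contains an ancestor of $S$, and RC fails.

Diagram (1) shows strictness for RC. For GAC, take $X\to Z\to Y$ with $X\leftrightarrow Y$ and $S$ isolated. No adjustment is valid there, but FACTOR succeeds on both $\{Z\}$ and $\{Y\}$. ∎

## Appendix C. Proof of Theorem 4

*Proof of (i).* Allow arbitrary sums in the definition of "derivable". A derivable quantity is then still determined by the inputs.

Suppose $Q[\mathbf W]/P(S{=}1)$ and $R[\mathbf W\setminus\{S\}]$ are derivable, as they are for $\mathbf W=\mathbf V\cup\{S\}$. Apply the proof of Lemma 3 inside $\mathcal G_{\mathbf W}$, with these two quantities as inputs. It deletes vertices, with derivable kernels, down to the next iterate $\mathbf W'$. Moreover, $Q[\mathbf W']/P(S{=}1)=p_{\mathbf A}/Q[\mathbf B]$ is derivable by (3), and $R[\mathbf W'\setminus\{S\}]$ is derivable by Lemma 2.

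By induction, $\mathbf V\cup\{S\}$ is solved relative to $\mathbf H^*$. Lemma 4 and the argument after Algorithm 1 now apply unchanged. ∎

*Proof of (ii).* Take $\mathbf C$ and $N_\theta$ as in Lemma 6, and the coordinates $\xi$ and noises $\varepsilon$ from Lemma 8 below. We construct two positive models, indexed by $m\in\{0,1\}$, with equal inputs and different effects.

*Case 1: there is $h\in\mathbf C\cap\mathbf H^*$.* Select units as in Lemma 8. Set $\theta_h=\mathbb 1[\varepsilon_h>0]$, and set all other switches to $1$. The distribution of $(\xi,\theta)$ given $S=1$ does not depend on $m$, so the biased distributions agree. The external distributions agree by Lemmas 5(i) and 8(ii). The probability of $\theta=\mathbf 1$ under $do(\mathbf x)$ depends on $m$, so the effects differ.

*Case 2: $\mathbf C\cap\mathbf H^*=\emptyset$.* Use $\mathbf F,\mathbf O,w,\mu$ from Lemma 6. The set $\mathbf F\cap\mathbf H^*$ is a union of c-components of $\mathcal G_{\mathbf H^*}$, so every vertex of $\mathbf O\setminus\{S\}$ is terminal. By hypothesis there is at most one such vertex. If there is none, let $S$ be the indicator of $\mathcal E$. Then $M^\circ$ and $M$ are the required pair.

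Otherwise, call this vertex $h$. Let $g=1+\mathbb 1[\varepsilon_h>0]$, and let $\bar g_m\in(1,2)$ be its mean in model $m$. Thus $\bar g_0\ne\bar g_1$. Add the coordinates $\xi$ to $M^\circ$ and make three changes.

- Couple $\varepsilon_h$ with $\mu_h$ so that $P(\mu_h=-1\mid\varepsilon_h)=g/(2\bar g_m)$. This is consistent with $\mu_h$ being fair. So $h$ can draw $\varepsilon_h$ given $\mu_h$ without changing the marginal distribution of $\varepsilon_h$.
- For $\theta_{i_0}=1$, require in addition that a private coin succeeds, with probability $\bar g_m/2$.
- Select units as in Lemma 8, requiring also $\mu_S=1$ if $S\in\mathbf O$.

The signs $(\mu_i)_{i\ne i_0}$ are independent and fair. Hence $w$ is uniform and independent of $\varepsilon$, both unconditionally and given $S=1$. The conclusions of Lemma 8 remain true. By (7),
$$P(\theta=\mathbf 1\mid w,\varepsilon,S{=}1)=2^{1-|\mathbf C|}\cdot\frac{g}{2\bar g_m}\cdot\frac{\bar g_m}{2}=2^{-|\mathbf C|-1}g,$$
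which does not depend on $m$. By Lemmas 5(ii) and 8(i), the biased distributions agree and are positive. The external distributions agree as in Case 1. Under $do(\mathbf x)$, the event $\theta=\mathbf 1$ has probability $2^{-|\mathbf C|-1}\bar g_m$, so the effects differ. ∎

**Lemma 8** (Invisible Shifts). *Suppose $\mathbf H^*\ne\{S\}$. One can attach a coordinate $\xi_i$ to each $i\in\mathbf H^*\setminus\{S\}$, and an exogenous $\xi_i$ to some bidirected edges, with equations $\xi_i=\sum_pb_{pi}\xi_p+\varepsilon_i$ compatible with $\mathcal G$. There are two choices, $m=0,1$, of distributions for the independent noises $\varepsilon_i$ and of the selection mechanism, such that:*

*(i) the distribution of $\varepsilon$ given $S=1$ does not depend on $m$, and $\xi$ has full support on a product of countable sets;*

*(ii) the distribution of $(\xi_i)_{i\in\mathbf T\cap\mathbf H^*}$ does not depend on $m$;*

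*(iii) $P(\varepsilon_i>0)$ depends on $m$, for every $i$.*

*Proof.* The set $\mathbf H^*$ is connected by links, and each of its vertices other than $S$ has a child in it. Take a spanning tree of links. Replace each bidirected tree edge by an exogenous vertex with arrows into both ends. No arrow of the resulting tree leaves a vertex of $\mathbf T$.

Let every tree vertex other than $S$ send one unit of flow to $S$ along the tree. Let $f_{ij}$ be the signed flow along the arrow $i\to j$, with $f_{ij}=0$ off the tree. For $i\ne S$, define
$$a_i=\sum_jf_{ij}=1+\sum_pf_{pi}.$$

If a tree arrow leaves $i$, then $a_i\ne0$. Indeed, if the tree edge from $i$ towards $S$ points out of $i$, all incoming arrows carry positive flow, and $a_i>0$. Otherwise all outgoing arrows carry negative flow, and $a_i<0$. For such a vertex set $b_{ij}=f_{ij}/a_i$.

If no tree arrow leaves $i$, then $a_i=0$. In that case set $b_{ij}=1$ for one child $j\in\mathbf H^*$, and $b_{ij}=0$ for the others. In both cases $b_{ij}a_i=f_{ij}$, so
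$$\sum_jb_{ij}=1,\qquad a_i=1+\sum_pb_{pi}a_p,\qquad a_i=0\ \text{ for }i\in\mathbf T.\tag{8}$$

Let $\ell$ be a common denominator of the $b_{ij}$. For the $k$-th vertex $i\neq S$ in a topological order, let $\varepsilon_i$ take values in $\ell^{-k}\mathbb Z$ with probabilities proportional to $\exp(-(\varepsilon_i-m)^2/2)$. Then $\varepsilon\mapsto\xi$ is a bijection of the product of these lattices.

Passing from $m=0$ to $m=1$ shifts each $\varepsilon_i$ by $1$, which gives (iii). By (8) it shifts each $\xi_i$ by $a_i$, which gives (ii).

Let $L=\sum_pb_{pS}\xi_p$, a quantity that $S$ can read. Summing the equations for $\xi$ and using $\sum_jb_{ij}=1$ gives $L=\sum_i\varepsilon_i$. So the likelihood ratio of $m=1$ to $m=0$ is proportional to $e^L$. Select a unit with probability $e^L/(1+e^L)$ when $m=0$, and with probability $1/(1+e^L)$ when $m=1$. The two selected distributions are proportional, hence equal, and they have full support. This gives (i). ∎
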